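\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How few cuts can a selector keep in multicut decomposition methods?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cut selection strategies of Guigues and Bandarra for multistage stochastic linear programs choose cuts at each trial point from the values of the cuts at that point. We study how economical such selectors can be when the chosen cut may be $\eps$ below the highest one. Every deterministic selector computed with arithmetic operations and comparisons keeps all $k$ cuts on some list of $k$ cuts and trial points. On a two-stage problem with three state variables, it keeps $k/4$ cuts of a recourse function for which one cut would do. Randomization reduces the dependence on $k$ exponentially. For fixed state dimension $n$, slopes and trial points in the unit ball, small $\eps$ and $k\ge 2^{n+2}\eps^{-n/2}$, the best possible expected number of selected cuts, in the worst case over lists, is of order $(\eps^{-1}\log(k\eps^{n/2}))^{n/2}$. It is attained by Limited Memory Level 1 applied to randomly shifted cuts. Up to the square root of the logarithm, the lower bound also holds for runs with exact subproblem solutions. Under the usual assumptions on the solver, the shifted selector reaches a $(T-1)\eps$-optimal policy of a $T$-stage problem in finitely many iterations almost surely.
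\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic Dual Dynamic Programming; Multicut decomposition; Cut selection; Lower bounds; Randomized algorithms.

\noindent\textbf{AMS subject classifications:} 90C15, 90C60, 68W20.

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) (Pereira and Pinto 1991) and its multicut variant, based on (Birge and Louveaux 1988), approximate recourse functions by maxima of affine functions called cuts. The subproblems grow at every iteration unless some cuts are left out. The Territory algorithm (Pfeiffer et al.\ 2012) and Level 1 (de Matos et al.\ 2015) use only the cuts that are highest at some trial point. Level 1 is, for instance, the default strategy of the recent library (Wozabal 2026). Limited Memory Level 1 (Guigues 2017) uses only the oldest highest cut at each trial point.

These ideas were placed in a common framework in (Guigues and Bandarra 2017), see also (Bandarra and Guigues 2021). A \emph{selector} chooses some of the highest cuts at each trial point, and the subproblems use the union of these choices. The resulting multicut method, CuSMuDA, was shown there to converge in finitely many iterations. Limited Memory Level 1 is the most economical member of the family. In the experiments of that paper it is run with a tolerance, so that the chosen cut may be slightly below the highest one.

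A tolerance leaves much room for improvement. A maximum of $k$ affine functions with bounded slopes on a ball of $\R^n$ is within $\eps$ of the maximum of $O(\eps^{-n/2})$ of them, whatever $k$ is, and this order is optimal. This goes back to (Dudley 1974, Bronshtein and Ivanov 1975); see (Gaubert et al.\ 2011) for its role in pruning. The purpose of the present paper is to find how much of this saving a selector can achieve. We call \emph{$\eps$-selector} any rule that receives the values of the $k$ cuts at a trial point and returns a cut within $\eps$ of the highest. In (B) and (C) below, $n$ is fixed, slopes and trial points lie in the unit ball, $\eps\le 1/(36n)$, and $\Lambda=\log_2(k\eps^{n/2})\ge n+2$.

\begin{itemize}
\item[(A)] Deterministic selectors save nothing in the worst case. Every \emph{regular} deterministic $\eps$-selector keeps all $k$ cuts on some one-dimensional list of cuts and trial points. Regularity holds for every program made of arithmetic operations and comparisons. There is also a two-stage problem with three state variables on which CuSMuDA with this selector keeps $k/4$ cuts of one recourse function after $k$ iterations. In both cases a single cut is accurate to an arbitrarily small prescribed error (Theorem~\ref{thdet}).
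\item[(B)] Every $\eps$-selector, even a randomized one, keeps $\Omega((\Lambda/\eps)^{n/2})$ cuts on average on some list. On a three-stage problem whose subproblems are solved exactly, it keeps $\Omega(\Lambda^{(n-1)/2}\eps^{-n/2})$ cuts on average (Theorem~\ref{thrand}). In particular, no selector has a bound depending only on $n$ and $\eps$.
\item[(C)] The first bound in (B) is sharp. It is attained by adding a random shift to each cut before the comparisons of Limited Memory Level 1 (Theorem~\ref{thup}).
\end{itemize}
Inside CuSMuDA, new cuts depend on earlier shifts. For bounded cuts, and for fixed $n$, $\eps$ and confidence level, we show that the shifted selector can still be tuned to keep $O((\log k)^{n/2}\log\log k)$ cuts of a given recourse function throughout the first $k$ iterations (Theorem~\ref{thadapt}). With a deterministic solver that returns dual extreme points, it converges finitely to a $(T-1)\eps$-optimal policy (Theorem~\ref{thconv}).

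We know of no earlier lower bound for selectors with a tolerance beyond the order $\eps^{-n/2}$ given by approximation theory. The complexity results of (Lan 2022, Zhang and Sun 2022, Lecl\`ere 2026) count the iterations of methods that keep their cuts. Our lower bounds do not cover rules that pass information between trial points, such as the acceptance threshold of (L\"ohndorf et al.\ 2013); see Remark~\ref{remcoord}.

Several of our tools come from other fields. Choosing a cover for each point without knowing the other points is the model of universal set cover (Jia et al.\ 2005). Lemma~\ref{lemprice} is a market equilibrium argument of the kind used in rent division (Su 1999). Topological lower bounds on the number of outputs of a rule appear in (Chase et al.\ 2023, Dixon et al.\ 2023). Memoryless shifts were used to decompose graphs in (Linial and Saks 1993, Miller et al.\ 2013), and Theorem~\ref{thup} is related to the smoothed analysis of convex hulls (Devillers et al.\ 2016).

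Section~\ref{secpb} states the problem and Section~\ref{secalg} describes the algorithms. The lower bounds are proved in Section~\ref{seclow}, and the shifted selector is analyzed in Section~\ref{secup}.

\section{Problem formulation and assumptions}\label{secpb}

At stage $t=1,\ldots,T$, the decision consists of a state $x_t\in\R^n$ and of local variables $u_t$. The state $x_0$ is given. With $\xi_t=(A_t,B_t,b_t,c_t)$ and $\Q_{T+1}\equiv0$, the recourse functions are
\begin{equation}\label{dp}
\fQ_t(x_{t-1},\xi_t)=\min_{x_t,u_t}\big\{\langle c_t,(x_t,u_t)\rangle+\Q_{t+1}(x_t):\ A_t(x_t,u_t)+B_tx_{t-1}\le b_t\big\}
\end{equation}
and $\Q_t(x_{t-1})=\E[\fQ_t(x_{t-1},\xi_t)]$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\xi_1$ is deterministic, and $\xi_2,\ldots,\xi_T$ are independent. Each $\xi_t$ takes finitely many values $\xi_{t1},\ldots,\xi_{tM_t}$, with probabilities $p_{tj}>0$.
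\item[(A2)] The feasible set in \eqref{dp} is nonempty and bounded for every realization and every reachable state $x_{t-1}$.
\end{itemize}

In our examples, a last-stage recourse function is specified as a maximum of finitely many affine functions. The corresponding linear program minimizes a scalar $u_T$ that lies above all of them, subject to $x_T=0$ and to bounds on $u_T$ that are inactive at reachable states.

Norms are Euclidean and $\mathbb{B}$ is the closed unit ball of $\R^n$. We use two standard volume bounds for a ball of radius $R$. It contains at most $(1+2R/r)^n$ points with pairwise distances at least $r$. It is covered by at most $(1+2R/r)^n$ balls of radius $r$ centered in it.

\section{Algorithms}\label{secalg}

\subsection{Multicut decomposition with selectors}

A \emph{pool} of size $k$ is a list of $k$ affine functions $\C^\ell(x)=\theta^\ell+\langle\beta^\ell,x\rangle$ and $k$ trial points $x^\ell\in\R^n$. We write
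\[
v(x)=(\C^1(x),\ldots,\C^k(x)).
\]
The pool is \emph{normalized} if all $x^\ell$ and $\beta^\ell$ belong to $\mathbb{B}$. Trial points of norm at most $R$ and slopes of norm at most $L$ reduce to this case, with $\eps$ replaced by $\eps/(LR)$.

\begin{definition}
An \emph{$\eps$-selector} is a sequence of maps $\sigma_k:\R^k\to\{1,\ldots,k\}$ such that
\begin{equation}\label{sel}
v_{\sigma_k(v)}\ge\max_\ell v_\ell-\eps\qquad\text{for all }v\in\R^k.
\end{equation}
From a pool of size $k$ it selects the set $\mathcal{S}^k=\{\sigma_k(v(x^i)):i=1,\ldots,k\}$. It is \emph{regular} if each $\sigma_k$ is locally constant at every point outside a countable union of zero sets of nonzero polynomials. A \emph{randomized} $\eps$-selector also depends on a random seed, shared by all trial points, and satisfies \eqref{sel} for every seed.
\end{definition}

CuSMuDA maintains one pool and one selector for each function $\fQ_t(\cdot,\xi_{tj})$, $t\ge2$.

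\smallskip
\noindent\textbf{Step 1: Initialization.} Let $\Q_2^0,\ldots,\Q_T^0$ be constant lower bounds. Set $k=1$. The approximations of $\Q_{T+1}$ are always zero.

\smallskip
\noindent\textbf{Step 2: Forward pass.} Draw a scenario from the law of $(\xi_1,\ldots,\xi_T)$, independently of the past and of the seeds. Along this scenario, solve \eqref{dp} for $t=1,\ldots,T$ with $\Q_{t+1}^{k-1}$ in place of $\Q_{t+1}$. The states $x_t^k$ obtained are the new trial points.

\smallskip
\noindent\textbf{Step 3: Backward pass.} For $t=T,\ldots,2$ and each $j$, solve \eqref{dp} at $(x_{t-1}^k,\xi_{tj})$ with $\Q_{t+1}^k$ in place of $\Q_{t+1}$. An optimal dual solution gives a cut $\C_{tj}^k\le\fQ_t(\cdot,\xi_{tj})$, whose value at $x_{t-1}^k$ is the optimal value of this subproblem. Append $(\C_{tj}^k,x_{t-1}^k)$ to the pool and let $\mathcal{S}_{tj}^k$ be the selected set. Then put
\[
\Q_t^k=\sum_{j=1}^{M_t}p_{tj}\max_{\ell\in\mathcal{S}_{tj}^k}\C_{tj}^\ell .
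\]

\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 2.

\smallskip
If a last-stage recourse function has only one active affine piece at the trial point, the cut is that piece, whichever optimal dual solution is used.

\begin{example}[Selectors without tolerance]
A selector of (Guigues and Bandarra 2017) sorts $\arg\max_\ell v_\ell$ by age and keeps prescribed positions in this list. The first index it keeps defines an $\eps$-selector for every $\eps\ge0$. This selector is regular, since it is locally constant off the hyperplanes $v_\ell=v_m$. Limited Memory Level 1 is $\sigma_k(v)=\min\arg\max_\ell v_\ell$. The pools in Section~\ref{seclow} do not change when additional cuts are kept, so the lower bounds apply to this whole family.
\end{example}

\begin{example}[Limited Memory Level 1 with a tolerance]
For values in $[-1,1]$, the pseudo-code in the appendix of (Guigues and Bandarra 2017) scans $v_1,\ldots,v_k$ and replaces the incumbent when a value exceeds it by more than $\eps$. This scan is a regular $\eps$-selector. Apply it to the tangents $\C^i$ of $\eps x^2$ at the points
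\[
x^1=0,\qquad x^2=2,\qquad x^{i+1}=\tfrac12(x^i+1/x^i)\quad(i\ge2).
\]
From $i=2$ on, these points decrease to $1$. For $2\le\ell<i$ we have $\C^\ell(x^i)\le\C^\ell(x^{\ell+1})=\eps$, whereas $\C^i(x^i)>\eps$. Hence at $x^i$ the incumbent $\C^1=0$ is first replaced by $\C^i$, which is highest there. All $k$ cuts are kept, although the first two approximate the function within $\eps$ on $[0,2]$.
\end{example}

\begin{remark}
Any selector computed by a terminating program with real constants, the four arithmetic operations, comparisons and integer parts is regular. Indeed, the program has countably many finite computation paths. Each path is described by finitely many sign conditions on rational functions of $v$. If $v$ is not a zero of the numerator of any of these functions that is not identically zero, then all nearby inputs follow the same path as $v$.
\end{remark}

\subsection{The shifted selector}

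Fix an integer $K\ge1$ and put $\eta=\eps/K$. Let $G_1,G_2,\ldots$ be independent random integers with $\PP(G_\ell\ge i)=2^{-i}$ for $i=0,1,\ldots$ The \emph{shifted selector} is
\begin{equation}\label{shift}
\sigma_k(v)=\min\ \operatorname*{arg\,max}_{1\le\ell\le k}\,(v_\ell+\Delta_\ell),\qquad \Delta_\ell=\eta\min(G_\ell,K).
\end{equation}
Since $0\le\Delta_\ell\le\eps$, it is a randomized $\eps$-selector. In CuSMuDA, each shift is drawn once, just after its cut is computed and independently of the past. Shifts serve only for comparisons, and the subproblems use the unshifted cuts.

The update of one pool is given below, where $I^i$ is the index chosen at $x^i$ and $m^i$ is its shifted value. It takes $O(nk)$ operations, as for Limited Memory Level 1.
\begin{center}
\begin{tabular}{|l|}
\hline
Draw $\Delta_k$.\\
\textbf{For} $i=1,\ldots,k-1$\\
\quad\textbf{If} $\C^k(x^i)+\Delta_k>m^i$ \textbf{then} $I^i=k$, $m^i=\C^k(x^i)+\Delta_k$.\\
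\textbf{End For}\\
Set $m^k=\max_{\ell\le k}(\C^\ell(x^k)+\Delta_\ell)$ and let $I^k$ be the smallest maximizer.\\
$\mathcal{S}^k=\{I^1,\ldots,I^k\}$.\\
\hline
\end{tabular}
\end{center}

\section{Lower bounds}\label{seclow}

\subsection{Deterministic selectors}

We start from $k$ nearly identical cuts and lower those that the selector favors, until no cut is chosen on more than a small part of an interval. The first lemma shows that this is always possible.

\begin{lemma}\label{lemprice}
Let $\sigma$ be a regular deterministic $\eps$-selector, $k\ge1$ and $0<\gamma<\eps$. For $a\in(0,1)^k$, define $h=(h_1,\ldots,h_k)$ by
\[
h_\ell(r)=\gamma(2a_\ell r-a_\ell^2)=\gamma r^2-\gamma(r-a_\ell)^2.
\]
For $\pi\in\R^k$, let $\mu_\ell(\pi)$ be the Lebesgue measure of $\{r\in[0,1]:\sigma_k(h(r)-\pi)=\ell\}$. For a dense set of vectors $a$, these sets are measurable and the following holds. For every $\kappa>1/k$ there is $\pi\in[0,2\eps]^k$ such that $\mu_\ell(\pi)\le\kappa$ for all $\ell$, with equality whenever $\pi_\ell>0$.
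\end{lemma}

\begin{proof}
Let $P_1,P_2,\ldots$ be the polynomials given by the regularity of $\sigma_k$. Take $a$ such that the top-degree homogeneous part of each $P_i$ is nonzero at $a$. This excludes only a null set.

The line $r\mapsto h(r)-\pi$ has direction $2\gamma a$. Therefore, for every $\pi$, each $P_i(h(r)-\pi)$ is a nonzero polynomial in $r$. It follows that $\sigma_k$ is locally constant at $h(r)-\pi$ for all but countably many $r$. This gives measurability, and dominated convergence shows that $\mu$ is continuous on $\R^k$. Clearly $\sum_\ell\mu_\ell=1$.

Map $\pi\in[0,2\eps]^k$ to the projection of $(\pi_\ell+\mu_\ell(\pi)-\kappa)_\ell$ onto $[0,2\eps]^k$. By Brouwer's theorem this map has a fixed point $\pi$, at which
\begin{equation}\label{fix}
\pi_\ell>0\ \Rightarrow\ \mu_\ell(\pi)\ge\kappa,\qquad\qquad
\pi_\ell<2\eps\ \Rightarrow\ \mu_\ell(\pi)\le\kappa .
\end{equation}
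Since $k\kappa>1$, the first implication gives an index $m$ with $\pi_m=0$. Suppose that $\pi_\ell=2\eps$ for some $\ell$. Then for all $r\in[0,1]$,
\[
h_\ell(r)-\pi_\ell\le h_m(r)+\gamma-2\eps<h_m(r)-\pi_m-\eps .
\]
By \eqref{sel}, $\mu_\ell(\pi)=0$, which contradicts \eqref{fix}. Thus $\pi_\ell<2\eps$ for all $\ell$, and \eqref{fix} gives the result.
\end{proof}

The second lemma makes CuSMuDA generate a prescribed pool. It uses the fact that each realization has its own cuts: one realization carries the pool, and another steers the trial points.

\begin{lemma}\label{lemreal}
Let $k\ge4$ and $\eps>0$. Let $y^1,\ldots,y^k\in\R^2$, and let $\C^1,\ldots,\C^k$ be affine functions on $\R^2$ with $\C^i(y^i)>\C^\ell(y^i)$ for all $\ell\ne i$. There is a problem with $T=2$, $M_2=2$ and $n=3$ that has the following properties.
\begin{itemize}
\item[(a)] The feasible states $x_1$ lie in $\operatorname{conv}\{y^1,\ldots,y^k\}\times[0,1]$. Writing $y$ for the first two coordinates of $x_1$, we have $\fQ_2(x_1,\xi_{21})=\max_\ell\C^\ell(y)$.
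\item[(b)] In every run of CuSMuDA with $\eps$-selectors and for $i=1,\ldots,k$, the trial point $x_1^i$ has $y=y^i$, and $\C_{21}^i(x_1)=\C^i(y)$.
\item[(c)] The optimal first-stage decision is unique and is first found at iteration $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Reorder the points as $(\hat y_1,\ldots,\hat y_k)=(y^1,y^3,y^4,\ldots,y^k,y^2)$. Let
\[
H=\max_{\ell,m,r}|\C^\ell(\hat y_m)-\C^\ell(\hat y_r)|
\]
and fix $\Gamma>\max(H,\eps)$. The local variable of the first stage is a vector $\lambda$ in the unit simplex of $\R^k$, with cost $\Gamma\sum_m m^2\lambda_m$. The state is $(y,z/k)$, where $y=\sum_m\lambda_m\hat y_m$ and $z=\sum_m m\lambda_m$. The two realizations are equally likely. The first recourse function is as in (a), and the second is
\[
g(z)=\max\{0,g_1(z),\ldots,g_{k-2}(z)\},\qquad g_m(z)=L_m(m+1-z),\qquad L_m=4^{k-m}\Gamma k .
\]

\textbf{a.} Let $1\le r\le k-2$ be an integer. We have $g_r(r)=L_r$ and $g_m(r)\le0$ for $m<r$. For $d\ge1$ we have $g_{r+d}(r)=(d+1)4^{-d}L_r\le L_r/2$. Thus $g_r$ exceeds every other piece of $g$ by more than $\eps$ at $z=r$. The zero piece has the same property at $z=k$. A visit to one of these values of $z$ therefore generates the corresponding piece, and every $\eps$-selector keeps it from then on.

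\textbf{b.} Approximate the first recourse function by a constant or by the maximum of a nonempty subset of the $\C^\ell$. Approximate $g$ by a function $\hat g$. Let $J(\lambda)$ be the resulting first-stage objective, and let $e_r$ be a vertex of the simplex. The values of the first approximation at $\lambda$ and at $e_r$ differ by at most $H(1-\lambda_r)$. Moreover,
\[
\sum_m m^2\lambda_m-r^2=\sum_m(m-r)^2\lambda_m+2r(z-r)\ge 1-\lambda_r+2r(z-r).
\]
Hence
\[
J(\lambda)-J(e_r)\ge(\Gamma-H)(1-\lambda_r)+2\Gamma r(z-r)+\tfrac12\big(\hat g(z)-\hat g(r)\big).
\]
So $e_r$ is the unique minimizer of $J$ provided that
\begin{equation}\label{steer}
\hat g(z)-\hat g(r)\ge4\Gamma r\,(r-z)\qquad\text{for all }z\in[1,k].
\end{equation}

\textbf{c.} At iteration 1, $\hat g$ is constant and \eqref{steer} holds with $r=1$. At iteration 2, $\hat g=g_1$ and \eqref{steer} holds with $r=k$, because $L_1\ge4\Gamma k$. At iteration $i\in\{3,\ldots,k\}$, induction and item \textbf{a} give $\hat g=\max\{0,g_1,\ldots,g_{i-2}\}$. Take $r=i-1$. Then $\hat g(r)=0$ and $\hat g(z)\ge\max\{0,L_{r-1}(r-z)\}$, which implies \eqref{steer}.

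The points $y^1,\ldots,y^k$ are thus visited in this order. Since $\C^i$ is the only active piece at $y^i$, (b) follows. At iteration $k$ we have $\hat g=g$, so item \textbf{b} applied to the true recourse functions gives (c).
\end{proof}

\begin{theorem}\label{thdet}
Let $0<\delta\le\eps\le1/2$ and $k\ge4$, and let $\sigma$ be a regular deterministic $\eps$-selector.
\begin{itemize}
\item[(i)] There is a normalized pool of $k$ distinct cuts on $\R$, with trial points in $[0,1]$, from which $\sigma$ selects all $k$ cuts. One of the cuts is within $\delta$ of their maximum on $[0,1]$.
\item[(ii)] There is a problem with $T=2$, $M_2=2$ and states in $[0,2]^3$ on which every run of CuSMuDA with $\sigma$ keeps at least $k/4$ distinct cuts of $\fQ_2(\cdot,\xi_{21})$ at iteration $k$. On the feasible states, this function is $3\eps$-Lipschitz and is within $\delta$ of a single cut of the pool. The optimal first-stage decision is not found before iteration $k$.
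\end{itemize}
\end{theorem}

\begin{proof}
Put $\gamma=\delta/2$. Choose $a$ as in Lemma~\ref{lemprice}, with $|a_\ell-(\ell-\frac12)/k|\le1/(4k^2)$ for all $\ell$.

(i) Apply the lemma with $1/k<\kappa<1/(k-1)$. Then $\mu_\ell(\pi)\ge1-(k-1)\kappa>0$ for every $\ell$. Take $\C^\ell=h_\ell-\pi_\ell$ and a point $x^\ell\in[0,1]$ with $\sigma_k(h(x^\ell)-\pi)=\ell$. The slopes $\delta a_\ell$ are distinct and smaller than one. A cut with smallest $\pi_\ell$ is within $\gamma$ of the maximum on $[0,1]$.

(ii) Each trial point must now generate a cut that is highest there. Apply the lemma with $\kappa=2/k$, and let $Z=\{\ell:\pi_\ell=0\}$. Every $\ell\notin Z$ has $\mu_\ell(\pi)=2/k$, so $|Z|\ge k/2$.

\textbf{a.} We first place the trial points with indices in $Z$. Let
\[
I_i=\{r\in(0,1):h_i(r)>h_\ell(r)\text{ for all }\ell\ne i\}.
\]
This is the set of points closer to $a_i$ than to any other $a_\ell$. It is an interval whose length is within $1/(2k^2)$ of $1/k$.

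Give the pair $(i,\ell)\in Z\times\{1,\ldots,k\}$ a weight equal to the measure of $\{r\in I_i:\sigma_k(h(r)-\pi)=\ell\}$. The pairs of positive weight are the edges of a bipartite graph. The edges at a vertex $i$ have total weight $|I_i|\le2/k$. Those at a vertex $\ell$ have total weight at most $\mu_\ell(\pi)\le2/k$. The weight of the whole graph is $\sum_{i\in Z}|I_i|\ge\frac12-\frac1{4k}$. Every vertex cover therefore has at least $\frac k4-\frac18$ vertices, and hence at least $k/4$ by integrality. By K\H{o}nig's theorem there is a matching with at least $k/4$ edges.

For each $i\in Z$ choose $r_i\in I_i$, in such a way that $\sigma_k(h(r_i)-\pi)$ is the partner of $i$ whenever $i$ is matched.

\textbf{b.} A second coordinate gives the other cuts a place to be generated. Let $q_\ell\ge0$ solve $q_\ell+\gamma q_\ell^2=\pi_\ell$, so that $q_\ell\le2\eps\le1$. Define
\[
\C^\ell(r,s)=h_\ell(r)+q_\ell(s-1)-\gamma q_\ell^2,\qquad
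y^i=\begin{cases}(r_i,0),&i\in Z,\\ (a_i,\,1+2\gamma q_i),&i\notin Z.\end{cases}
\]
Note that $\C^\ell(r,0)=h_\ell(r)-\pi_\ell$. Let $\ell\ne i$. If $i\in Z$, then $\C^i(y^i)=h_i(r_i)>h_\ell(r_i)\ge\C^\ell(y^i)$. If $i\notin Z$, then
\[
\C^i(y^i)-\C^\ell(y^i)=\gamma(a_i-a_\ell)^2+\gamma(q_i-q_\ell)^2>0.
\]
Lemma~\ref{lemreal} thus gives a problem on which CuSMuDA generates this pool and first finds the optimal decision at iteration $k$. For $i\in Z$, the vector of cut values at the $i$-th trial point is $h(r_i)-\pi$. By item \textbf{a}, at least $k/4$ distinct cuts are selected.

\textbf{c.} All $y^i$ lie in $[0,1]\times[0,1+2\gamma]$. On this rectangle,
\[
\C^\ell(r,s)\le\gamma r^2+\gamma(2q_\ell-q_\ell^2)\le\gamma r^2+\gamma
\]
for every $\ell$, while $\C^m(r,s)\ge\gamma r^2-\gamma$ for $m\in Z$. So $\C^m$ is within $2\gamma=\delta$ of the recourse function. Finally, the slopes $(\delta a_\ell,q_\ell)$ have norm at most $3\eps$.
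\end{proof}

\begin{remark}
The first realization can be split into $k$ identical ones, each using $\sigma$, without changing the run. The first-stage problem then contains at least $k^2/4$ cuts after iteration $k$. Fewer than $2k$ cuts would approximate all recourse functions within $\delta$.
\end{remark}

\subsection{Randomized selectors}

The pools of Theorem~\ref{thdet} depend on the maps $\sigma_k$, so a selector can avoid them by using a random seed. We now use a different obstruction. A cut generated far from a trial point could serve many other points as well. We hide it among cuts generated nearby that have the same value at that point.

\begin{lemma}\label{lemhide}
Let a pool consist of $k$ independent copies of a random pair $(\C,x)$ with finite support. Let $F(z)$ be the largest possible value of $\C(z)$. Let $Z\subset\R^n$ be finite, and let $\mathcal{F}_z$, $z\in Z$, be pairwise disjoint sets of affine functions. Assume that for every $z\in Z$:
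\begin{itemize}
\item[(a)] the event $\C(z)=F(z)$ has probability at least $1/k$ and implies $x=z$;
\item[(b)] $\PP(\C\in\mathcal{F}_z\mid F(z)-\C(z)=e)\ge\rho$ for every possible value $e\le\eps$.
\end{itemize}
Then any randomized $\eps$-selector whose seed is independent of the pool selects at least $\rho|Z|/2$ distinct cuts on average.
\end{lemma}

\begin{proof}
Fix $z\in Z$ and consider the event $\max_\ell\C^\ell(z)=F(z)$. By (a), it has probability at least $1-(1-1/k)^k\ge1/2$, and it implies that $z$ is a trial point.

Condition on the seed and on a value of $v(z)$ for which this event holds. The index $\ell=\sigma_k(v(z))$ is then fixed. It belongs to $\mathcal{S}^k$, and $e=F(z)-v_\ell(z)\le\eps$. The pairs and the seed are independent, so the conditional law of $\C^\ell$ is the law of $\C$ given $F(z)-\C(z)=e$. By (b), $\C^\ell\in\mathcal{F}_z$ with conditional probability at least $\rho$.

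Thus a member of $\mathcal{F}_z$ is selected with probability at least $\rho/2$. Summing over the disjoint sets $\mathcal{F}_z$ gives the result.
\end{proof}

\begin{theorem}\label{thrand}
For every $n\ge1$ there is $c_n>0$ with the following property. Let
\begin{equation}\label{range}
0<\eps\le\frac1{36n},\qquad \Lambda:=\log_2(k\eps^{n/2})\ge n+2 .
\end{equation}
\begin{itemize}
\item[(i)] For every randomized $\eps$-selector there is a normalized pool of size $k$ in $\R^n$ from which it selects at least $c_n(\Lambda/\eps)^{n/2}$ distinct cuts on average. Each cut of this pool is within $\eps$ of the highest cut at its own trial point.
\item[(ii)] There is a problem with $T=3$, $M_3=1$ and state dimension $n$ on which CuSMuDA, with any randomized $\eps$-selector, keeps on average at least $c_n\Lambda^{(n-1)/2}\eps^{-n/2}$ distinct last-stage cuts at iteration $k$. Its last-stage pool is always normalized.
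\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
K=\Big\lfloor\frac{\Lambda}{n+2}\Big\rfloor\ge\frac{\Lambda}{2n+4},\qquad
\gamma=\frac\eps K,\qquad m=1+\Big\lfloor\frac1{2\sqrt{n\gamma}}\Big\rfloor .
\]
Then $1/(2\sqrt{n\gamma})\le m\le\gamma^{-1/2}$. Let $d$ be a random element of $\{0,\ldots,K\}$ with $\PP(d=i)$ proportional to $3^i$. Since $\sum_{i=0}^K3^i\le4^K$, we have
\begin{equation}\label{mass}
\frac{m^n}{\PP(d=0)}\le(K/\eps)^{n/2}4^K\le\eps^{-n/2}2^{(n+2)K}\le k .
\end{equation}

(i) Let $a$ be uniform on $\{0,\ldots,m-1\}^n$ and independent of $d$. Define
\[
x=\sqrt\gamma\,a,\qquad \C(y)=\|y\|^2-\|y-x\|^2-\gamma d .
\]
The function $\C$ is affine with slope $2x$, and $\|x\|\le1/2$. The pool is therefore normalized.

Let $Z$ be the support of $x$. For $z=\sqrt\gamma\,b\in Z$, let $\mathcal{F}_z$ be the set of cuts with $a=b$. We have $F(z)=\|z\|^2$ and
\[
F(z)-\C(z)=\gamma\big(\|a-b\|^2+d\big).
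\]
In particular, each cut is within $\gamma K=\eps$ of $F$ at its own trial point. Condition (a) of Lemma~\ref{lemhide} follows from \eqref{mass}.

The values $e\le\eps$ in condition (b) are $\gamma i$ with $i\in\{0,\ldots,K\}$. Given $\|a-b\|^2+d=i$, the probability of a grid point $a'$ is proportional to $3^{\,i-\|a'-b\|^2}$ if $\|a'-b\|^2\le i$, and is zero otherwise. Consequently
\begin{equation}\label{post}
\PP\big(a=b\ \big|\ \|a-b\|^2+d=i\big)\ge\Big(\sum_{l\in\mathbb{Z}}3^{-l^2}\Big)^{-n}\ge2^{-n}.
\end{equation}
Lemma~\ref{lemhide} gives at least $2^{-n-1}m^n\ge2^{-n-1}(K/(4n\eps))^{n/2}$ cuts on average over the pool and the seed. Some fixed pool achieves this average, which proves (i).

(ii) We now use tangents only, and produce the term $\gamma d$ by a displacement along the last coordinate. Let $m'=\lfloor1/(6\sqrt{n\eps})\rfloor$, so that $1/(12\sqrt{n\eps})\le m'\le m$. Let $a$ be uniform on $\{0,\ldots,m-1\}^{n-1}$ and $r$ uniform on $\{0,\ldots,m'-1\}$, with $a,r,d$ independent. Define
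\[
x=\big(\sqrt\gamma\,a,\ 3r\sqrt\eps+\sqrt{\gamma d}\,\big),\qquad \C(y)=\|y\|^2-\|y-x\|^2 .
\]
Every coordinate of $x$ lies in $[0,1/(2\sqrt n)]$, so the pool is normalized. Distinct triples $(a,r,d)$ give distinct points and distinct cuts.

Let $Z$ consist of the points of the support with $d=0$. For $z=(\sqrt\gamma\,b,3r'\sqrt\eps)\in Z$, let $\mathcal{F}_z$ be the set of cuts with $(a,r)=(b,r')$. Here $F(z)-\C(z)=\|z-x\|^2$, and (a) again follows from \eqref{mass}. If $r\ne r'$, then $\|z-x\|^2\ge4\eps$. If $r=r'$, then $\|z-x\|^2=\gamma(\|a-b\|^2+d)$. So \eqref{post}, in dimension $n-1$, gives (b) with $\rho=2^{1-n}$. The average number of selected cuts is at least
\[
2^{-n}m^{n-1}m'\ge2^{-n}\Big(\frac K{4n\eps}\Big)^{(n-1)/2}\frac1{12\sqrt{n\eps}} .
\]

It remains to generate this pool by CuSMuDA. Let the first stage have a single feasible point. At the second stage, let the constraints set $x_2$ equal to a random right-hand side with the law of $x$. Let the third stage be deterministic, with recourse function $F$. At each point of the support of $x$, the tangent at that point is the only active piece of $F$. The last-stage pool therefore consists of independent copies of $(\C,x)$ and is independent of the seeds.
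\end{proof}

\begin{remark}
Theorem~\ref{thrand} needs no regularity. Since $z$ is fixed in the proof of Lemma~\ref{lemhide}, it remains true if the selector is also told the coordinates of the trial point at which it is choosing.
\end{remark}

\section{Memory and convergence analysis of the shifted selector}\label{secup}

\subsection{Number of selected cuts}

As in (Dudley 1974, Bronshtein and Ivanov 1975), we locate a cut by the sum of its slope and a point where it is highest.

\begin{lemma}\label{lemmono}
Let $\D^1,\D^2$ be affine functions with slopes $\beta^1,\beta^2$. For $y^1,y^2\in\R^n$ and $w^i=y^i+\beta^i$,
\[
\big[\D^1(y^1)-\D^2(y^1)\big]+\big[\D^2(y^2)-\D^1(y^2)\big]\le\tfrac14\|w^1-w^2\|^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\langle\beta^1-\beta^2,y^1-y^2\rangle$, and $4\langle p,q\rangle\le\|p+q\|^2$ for all vectors $p,q$.
\end{proof}

Below, $\D^\ell=\C^\ell+\Delta_\ell$ denotes a shifted cut. Recall that $\eta=\eps/K$.

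\begin{theorem}\label{thup}
For every normalized pool of size $k$ that is independent of the shifts, the selector \eqref{shift} satisfies
\[
\E|\mathcal{S}^k|\le2\big(1+\sqrt{2K/\eps}\,\big)^n+k\,2^{-K}.
\]
\end{theorem}

\begin{proof}
Assume $k\ge2$. Call $\ell$ \emph{visible} if $\D^\ell\ge\max_{m\ne\ell}\D^m$ at some point of $\mathbb{B}$. Call it \emph{prominent} if $\D^\ell\ge\max_{m\ne\ell}\D^m+\eta$ at some point $y^\ell\in\mathbb{B}$. Every selected index is visible.

The points $y^\ell+\beta^\ell$ of the prominent indices lie in $2\mathbb{B}$. By Lemma~\ref{lemmono}, their pairwise distances are at least $\sqrt{8\eta}$. So there are never more than $(1+\sqrt{2/\eta})^n$ prominent indices.

Fix $\ell$ and condition on the other shifts. Let $i$ be the smallest nonnegative integer such that the shift $i\eta$ would make $\ell$ visible. If $i\ge K$, then $\ell$ is visible with probability at most $2^{-K}$. If $i<K$, then $\ell$ is visible with probability $2^{-i}$, and it is prominent whenever $G_\ell\ge i+1$, which has probability $2^{-i-1}$. In both cases,
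\[
\PP(\ell\text{ is visible})\le2\,\PP(\ell\text{ is prominent})+2^{-K}.
\]
Taking expectations and summing over $\ell$ gives the result.
\end{proof}

\begin{corollary}
Under \eqref{range}, there are constants $c_n,C_n>0$, depending only on $n$, such that
\[
c_n(\Lambda/\eps)^{n/2}\le\inf_\sigma\ \sup_{\text{pools}}\ \E|\mathcal{S}^k|\le C_n(\Lambda/\eps)^{n/2}.
\]
Here $\sigma$ ranges over randomized $\eps$-selectors, and the supremum is over normalized pools of size $k$ in $\R^n$. If $\sigma$ is restricted to regular deterministic $\eps$-selectors, the value is exactly $k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thup} with $K=\lceil\Lambda\rceil$, for which $k2^{-K}\le\eps^{-n/2}$. The lower bounds are Theorem~\ref{thrand}(i) and Theorem~\ref{thdet}(i).
\end{proof}

\begin{remark}\label{remcoord}
The dependence on $k$ comes entirely from choosing separately at each trial point. To see this, take a highest cut at each trial point of a normalized pool and form the sum of the point and the slope. Group these sums using $(1+4/\sqrt\eps)^n$ balls of radius $\sqrt\eps$, and keep one cut per group. By Lemma~\ref{lemmono}, the loss at every trial point is at most $\eps$. This classical construction coordinates the trial points, so it is not a selector.
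\end{remark}

In CuSMuDA, the shifts affect later trial points and cuts, so Theorem~\ref{thup} does not apply directly. The next bound allows arbitrary dependence on past shifts.

\begin{theorem}\label{thadapt}
Let $0<\eps\le1$, $0<\alpha<1$, $\bar k\ge1$ and $K\ge\log_2(2\bar k/\alpha)$. Run CuSMuDA with the shifted selector and fix $t,j$. Assume that the trial points $x_{t-1}^\ell$ always lie in $\mathbb{B}$ and that $|\C_{tj}^\ell|\le1$ on $\mathbb{B}$. Then, with probability at least $1-\alpha$,
\[
\max_{k\le\bar k}|\mathcal{S}_{tj}^k|\le N\big(1+6\sqrt{K/\eps}\,\big)^n,\qquad
N=\Big\lceil8\ln\frac{2(1+8K/\eps)^{n+1}}{\alpha}\Big\rceil .
\]
\end{theorem}

\begin{proof}
We drop the indices $t,j$. The assumption implies that the cuts are $1$-Lipschitz. Let $\Omega_0$ be the event that $G_\ell\le K$ for all $\ell\le\bar k$. Its probability is at least $1-\alpha/2$. Let $Y\subset\mathbb{B}$ be a fixed $(\eta/4)$-net of $\mathbb{B}$ with $|Y|\le(1+8/\eta)^n$.

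\textbf{a.} We first show that few shifted cuts are nearly highest at any point of $Y$. Fix $y\in Y$ and put
\[
V_\ell=\C^\ell(y)+\eta G_\ell,\qquad U_\ell=\max_{m\le\ell}V_m .
\]
Call $\ell\ge2$ a \emph{hit} if $V_\ell\ge U_{\ell-1}-\eta$, and a \emph{jump} if $V_\ell>U_{\ell-1}+\eta$. Index $1$ counts as both.

Condition on everything that precedes the drawing of $G_\ell$, including $\C^\ell$. There is then an integer $i\ge0$ such that $\ell$ is a hit exactly when $G_\ell\ge i$, and it is a jump whenever $G_\ell\ge i+3$. So, whatever the past, a hit is a jump with probability at least $1/8$.

Let $E_{y,r}$ be the event that the $r$-th jump exists and is followed by $N$ hits with no further jump among them. Conditioning successively on these hits gives $\PP(E_{y,r})\le(7/8)^N\le e^{-N/8}$. By the choice of $N$, the union of the events $E_{y,r}$ over $y\in Y$ and $r\le1+3/\eta$ has probability at most $\alpha/2$. From now on, assume that $\Omega_0$ holds and that none of these events does.

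For $\ell\le\bar k$ we have $V_\ell=\D^\ell(y)\in[-1,2]$. Hence there are at most $1+3/\eta$ jumps up to time $\bar k$. Let $k\le\bar k$, and let $\ell_0$ be the last jump up to time $k$. If $\ell<\ell_0$, then $V_\ell<V_{\ell_0}-\eta\le U_k-\eta$. If $\ell_0<\ell\le k$ and $V_\ell\ge U_k-\eta$, then $\ell$ is a hit, and there are fewer than $N$ hits in this range. Therefore
\begin{equation}\label{few}
\big|\{\ell\le k:\D^\ell(y)\ge\max_{m\le k}\D^m(y)-\eta\}\big|\le N\qquad(y\in Y,\ k\le\bar k).
\end{equation}

\textbf{b.} Fix $k\le\bar k$. For each $\ell\in\mathcal{S}^k$, take a trial point $y^\ell$ at which $\ell$ is chosen, and put $w^\ell=y^\ell+\beta^\ell\in2\mathbb{B}$. Cover $2\mathbb{B}$ by at most $(1+6/\sqrt\eta)^n$ balls of radius $\sqrt{\eta/2}$.

Consider one of these balls, a point $w^\ell$ in it, and $y\in Y$ with $\|y-y^\ell\|\le\eta/4$. If $w^m$ lies in the same ball, then $\|w^\ell-w^m\|^2\le2\eta$. Both brackets in Lemma~\ref{lemmono} are nonnegative, so $\D^m$ is within $\eta/2$ of the highest shifted cut at $y^\ell$. By the Lipschitz property, it is within $\eta$ of the highest shifted cut at $y$. By \eqref{few}, at most $N$ selected indices $m$ have $w^m$ in this ball. Summing over the balls completes the proof.
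\end{proof}

\subsection{Convergence}

We make the following assumption on the solver.
\begin{itemize}
\item[(A3)] The solution returned for a subproblem depends only on the stage, the realization, the incoming state and the lists of selected cuts. The dual solutions are extreme points of the dual feasible sets.
\end{itemize}
The proof below follows the finiteness argument of (Philpott and Guan 2008, Guigues and Bandarra 2017). The tolerances add up over the stages as in (L\"ohndorf et al.\ 2013).

\begin{theorem}\label{thconv}
Let (A1)--(A3) hold, and run CuSMuDA with the shifted selector for any $\eps>0$ and $K\ge1$. Almost surely, the selected sets stop changing after finitely many iterations, and the final policy has expected cost at most $\Q_1(x_0)+(T-1)\eps$. If $\eps$ is below a positive threshold depending only on the problem and the solver, the final policy is optimal.
\end{theorem}

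\begin{proof}
\textbf{a.} The rule \eqref{shift} never selects two copies of the same affine function at one iteration. So if the cuts of stage $t+1$ belong to a finite set, only finitely many lists of them can be selected. These lists and the realization determine the dual feasible set of stage $t$, which has finitely many extreme points. Backward induction from $t=T$ shows that all cuts belong to a finite set independent of $\eps$ and $K$. By (A3) and forward induction, there are finitely many possible trial points.

At a fixed point, the highest shifted value is nondecreasing in $k$ and belongs to a finite set. The smallest index attaining it changes only when it increases. Thus all selected sets are constant from some iteration $k_0$ on. Denote the final approximations by $\bar\Q_t$. By (A3), all later forward passes follow one policy $(x_t,u_t)_t$.

\textbf{b.} Almost surely, every scenario is sampled infinitely often. Every state $x_{t-1}$ reached by the final policy is then the trial point of some iteration $k>k_0$. At that iteration, $\C_{tj}^k(x_{t-1})$ is the optimal value of \eqref{dp} with $\bar\Q_{t+1}$ in place of $\Q_{t+1}$. By \eqref{sel}, some selected cut is at most $\eps$ below this value at $x_{t-1}$. Averaging over $j$ gives
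\[
\E\big[\langle c_t,(x_t,u_t)\rangle+\bar\Q_{t+1}(x_t)\ \big|\ x_{t-1}\big]\le\bar\Q_t(x_{t-1})+\eps,\qquad t=2,\ldots,T.
\]
Take expectations and sum over $t$. The expected cost of the policy is at most
\[
\langle c_1,(x_1,u_1)\rangle+\bar\Q_2(x_1)+(T-1)\eps\le\Q_1(x_0)+(T-1)\eps,
\]
because $(x_1,u_1)$ is optimal for $\bar\Q_2$ and $\bar\Q_2\le\Q_2$.

Finally, by item \textbf{a} and (A3), the final policy belongs to a finite set independent of $\eps$ and $K$. It is optimal once $(T-1)\eps$ is smaller than every positive optimality gap in this set.
\end{proof}

\section{Conclusion}

No regular deterministic selector improves on Limited Memory Level 1 in the worst case over pools, even with a tolerance. Random shifts reduce the expected number of selected cuts from $k$ to order $(\Lambda/\eps)^{n/2}$ for normalized pools in fixed dimension, and no selector achieves a smaller order. A bound independent of $k$ requires more information than the cut values at a single trial point.

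For runs with exact subproblem solutions, our results place the optimal exponent of $\log k$ between $(n-1)/2$ and $n/2$, and its value remains open. We also do not know whether regularity can be removed from Theorem~\ref{thdet}. All our bounds concern the worst case. We have not studied the effect of the shifts on the number of iterations or on running time in applications.

\end{document}
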